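# A Short Proof of the Global Maximum Principle for Partially Observed Forward-Backward Systems with Observable Controlled Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global maximum principle of Zheng and Shi for progressive optimal control of partially observed forward-backward stochastic systems with random jumps. The proof uses no variational equations and no expansion of the Girsanov density. Instead, a quadratic polynomial in the exact perturbation of the forward state serves as an approximate solution of the backward equation, and the Hamiltonian appears as its residual. We work under the hypotheses on which the original argument relies. Besides the usual smoothness and growth conditions, the jump intensities are finite, the optimal state has all moments, the transformed drift has bounded derivatives, and jumps whose size depends on the control are observed. Two examples show that neither of the last two conditions can be dropped.

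## 1 Introduction

Suppose that the control of a stochastic differential equation (SDE)
$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t$$
is changed on a time set of measure $\epsilon$. The state then moves by an amount of order $\sqrt\epsilon$, so quadratic terms affect the cost at order $\epsilon$. Peng [14] handled them with two variational equations and two adjoint equations, and obtained the maximum principle for nonconvex control domains.

Hu [2] extended this method to costs given by a backward SDE (BSDE). He expressed the variations of the backward state through the forward variations and the adjoint processes, and found that the generator must be evaluated at the shifted point $\bar z+p\,\delta\sigma$. Fully coupled systems were treated in [3], and quadratic convex generators with unbounded terminal data in [4].

For systems with jumps the problem goes back to Tang and Li [17]. Song, Tang and Wu [15] corrected the spike variation by using progressive controls and leaving them unchanged at jump times. For partially observed diffusions with correlated noises, see Tang [16].

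Zheng and Shi [18, Theorem 3.1] combined these three features. Their proof introduces first- and second-order variational equations for the forward state, the backward state and the density. It estimates the remainders of each order, and then removes the variations by three successive duality arguments.

We prove their theorem, with its hypotheses made explicit in Remark 2.1, by a different route.

(1) The cost and the density are absorbed into one extra component of the BSDE. The perturbation of the density is therefore never estimated.

(2) The only forward estimate is $\xi:=x^\epsilon-\bar x=O(\sqrt\epsilon)$. We insert $\bar{\mathbf y}+\mathbf p\xi+\frac12\mathbf P\xi^2$ into the BSDE. The equations for $\mathbf p$ and $\mathbf P$ say exactly that, off the spike, the residual is a Taylor remainder in the single variable $\xi$.

(3) The spike is spread finely over $[0,T]$. The residual is then $O(\epsilon)$ in every moment, although the adjoint integrands are unbounded and the running cost has quadratic growth in $z$. One linearization completes the proof.

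(4) The adjoint processes $m$ and $P$ of [18] are given by explicit products, so they need no estimates of their own.

Several ingredients are known.

- The quadratic ansatz, written with variational processes in place of $\xi$, is Hu's [2].
- Removing the jump times from the spike comes from [15].
- Lin and Shi [9] absorb the density into a BSDE in a risk-sensitive problem.
- Exact state differences are paired with adjoint processes, in Brownian settings, by Mou and Yong [11], Nie, Shi and Wu [12], and Ji and Xu [5].
- Finely spread spikes are classical in infinite-dimensional control [8].

Closest in spirit is the work of Ma, Meng and Tang [10]. They avoid variational equations for fully observed forward systems by constructing the whole random cost field, under stronger smoothness and invertibility assumptions. Our polynomial plays the role of the second-order Taylor polynomial of such a field, but no field has to exist.

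Section 2 states the problem and two standard lemmas. Section 3 contains the proof, Section 4 the two examples, and Section 5 some final comments.

## 2 Problem Formulation and Preliminaries

As in [18, Section 3.1], we work under the reference probability $\mathbb P$. It carries independent Brownian motions $W^1,W^2$ and Poisson random measures $N_1,N_2$ with finite intensities $\nu_i$ on $\mathcal E_i$. Let $\mathbb F$ be their augmented filtration. The scalar state and the density satisfy
$$
\begin{aligned}
dx_t&=b(t,x_t,u_t)dt+\sum_{i=1}^2\sigma_i(t,x_t,u_t)dW^i_t+\sum_{i=1}^2\int_{\mathcal E_i}f_i(t,x_{t-},u_t,e)\tilde N_i(de,dt),\\
-dy_t&=g(t,\Theta_t,u_t)dt-\sum_{i=1}^2z^i_tdW^i_t-\sum_{i=1}^2\int_{\mathcal E_i}\tilde z^i_t(e)\tilde N_i(de,dt),\\
d\rho_t&=\rho_t\,\sigma_3^{-1}(t)b_2(t,x_t,u_t)dW^2_t+\int_{\mathcal E_2}\rho_{t-}\big(\lambda(t,x_{t-},e)-1\big)\tilde N_2(de,dt),
\end{aligned}\tag{2.1}
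$$
with $x_0$ given, $y_T=\phi(x_T)$ and $\rho_0=1$. Here
$$
\Theta=\Big(x,y,z^1,z^2,\int\tilde z^1d\nu_1,\int\tilde z^2d\nu_2\Big),\qquad
b=b_1-\sigma_3^{-1}\sigma_2b_2-\int_{\mathcal E_2}f_2\,(\lambda-1)\,d\nu_2 .
$$
In [18], $b$ and $\rho$ are written $\tilde b_1$ and $\tilde\Gamma$. The $\tilde N_i$-integral of a progressive integrand is its sum over the atoms of $N_i$ minus the compensator of that sum [15]. The cost is
$$
J(u)=\mathbb E\Big[\int_0^T\rho_t\,l(t,\Theta_t,u_t)dt+\rho_T\Phi(x_T)\Big]+\Gamma(y_0).\tag{2.2}
$$

Under $\bar{\mathbb P}=\rho_T\mathbb P$, the state has drift $b_1$ and the observation $Y$ has drift $b_2$. Following [18, Remark 2.2], we regard the observation filtration $\mathbb F^Y$ as independent of the control. It may be any fixed subfiltration of $\mathbb F$ satisfying the usual conditions.

For a process $X$, put $X^*=\sup_t|X_t|$ and $\|X\|_T=(\int_0^T|X_t|^2dt)^{1/2}$. Let $\mathcal S$ be the space of adapted càdlàg processes for which $X^*$ has all moments. Let $\mathcal M$ be the space of progressive processes for which $\|X\|_T$ has all moments.

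The control domain $U\subset\mathbb R$ need not be convex. The class $\mathcal U_{ad}$ consists of the $U$-valued $\mathbb F^Y$-progressive processes with
$$
\sup_t\mathbb E|u_t|^\gamma<\infty\quad(\gamma\ge2),\qquad \mathbb E\int_0^T|u_t|^2N_i(\mathcal E_i,dt)<\infty\quad(i=1,2).
$$
It is stable under pasting two controls along an $\mathbb F^Y$-progressive set. A control $\bar u\in\mathcal U_{ad}$ is *optimal* if its state $\bar x$ lies in $\mathcal S$ and it minimizes $J$ among admissible controls with state in $\mathcal S$.

All coefficients are Borel measurable, and we assume the following.

**(H1)** The functions $b,\sigma_1,\sigma_2,f_1,f_2,\sigma_3^{-1}b_2,\lambda$ are twice differentiable in $x$, with bounded first and second derivatives. The first five are bounded by $C(1+|x|+|u|)$, the function $\sigma_3^{-1}b_2$ is bounded, and $0<\lambda_0\le\lambda\le1$. The generator $g$ is $C^2$ in $\Theta$, with bounded first and second derivatives, and $|g|\le C(1+|\Theta|+|u|)$.

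**(H2)** The function $l$ is $C^2$ in $\Theta$ with bounded Hessian, and $|l|^{1/2}+|Dl|\le C(1+|\Theta|+|u|)$. The functions $\phi,\Phi,\Gamma$ are $C^2$ with bounded second derivatives.

**(H3)** There is an $\mathbb F^Y$-progressive, $dt\otimes d\mathbb P$-null set $\mathcal D$ with the following property. Almost surely, at every atom $(t,e)$ of $N_i$, $i=1,2$, either $(t,\omega)\in\mathcal D$ or $f_i(t,\cdot,u,e)$ does not depend on $u$.

**Remark 2.1.** These conditions follow from (A1)–(A2) of [18], apart from three points. The proof in [18] uses all three.

(1) Section 3.1 of [18] removes the observed jump times from the spike and assumes that no unobserved jump occurs in it. Condition (H3), with $\mathcal D$ the set of observed jump times, is weaker, because it allows unobserved jumps of uncontrolled size. Example 4.1 shows that it cannot be omitted.

(2) The estimates in [18, Sections 3.1 and 3.3] use boundedness of $b_x$ and $b_{xx}$. This follows from (A1) if $f_2$ is bounded or $\lambda$ does not depend on $x$, but not in general. Example 4.2 shows that it cannot be omitted.

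(3) In [18] every state is taken to lie in $\mathcal S$ (see Lemma 3.4 there). We assume this only for $\bar x$.

The moment conditions on controls are written under $\bar{\mathbb P}$ in [18]. For the first one this is equivalent, since $\rho_T^{\pm1}$ has all moments. The second enters none of our estimates.

### 2.1 Notation

Let $\mathcal E=\mathcal E_1\sqcup\mathcal E_2$, and let $N,\nu,f$ be given by $N_i,\nu_i,f_i$ on $\mathcal E_i$. Let $K$ be the $L^2$ space on $\{1,2\}\sqcup\mathcal E$ for counting measure plus $\nu$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Elements of $K$ are multiplied pointwise, and $\chi=\mathbf 1_{\mathcal E}$. For a $K$-valued process $z$, write
$$z\,dM=z(1)\,dW^1+z(2)\,dW^2+\int_{\mathcal E}z(e)\tilde N(de,dt).$$
If $dA=A^0dt+A'dM$ and $dB=B^0dt+B'dM$, then Itô's product rule reads
$$
d(AB)=\big(A^0B+AB^0+\langle A',B'\rangle\big)dt+\big(A'B+AB'+\chi A'B'\big)dM.\tag{2.3}
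$$

We regard $g$ and $l$ as functions of $(x,y,z)\in\mathbb R^2\times K$. Thus $g_z\in K$ equals $g_{z^i}$ at the point $i$ and $g_{\tilde z^i}$ on $\mathcal E_i$, and likewise for $l_z$.

In stochastic integrands, càdlàg processes are replaced by their left limits. Other progressive processes are replaced by predictable ones that agree with them $dt\otimes d\mathbb P$-a.e. The only exception is the control inside $f$, which is treated in Lemma 2.1.

For random variables, $X_\epsilon=O(\epsilon^j)$ means that $\|X_\epsilon\|_{L^\gamma}=O(\epsilon^j)$ as $\epsilon\downarrow0$ for **every** finite $\gamma$. The symbol $o$ is used in the same way. By Hölder's inequality these symbols multiply as usual. A family that is $O(1)$ and tends to zero in probability is $o(1)$.

### 2.2 Two standard lemmas

We use the martingale representation theorem: every square-integrable $\mathbb F$-martingale is a constant plus $\int z\,dM$, with $z$ predictable and $\mathbb E\|z\|_T^2<\infty$ (see [17]).

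**Lemma 2.1.** *For every progressive $u$ there is a predictable function $u^\sharp(t,e)$ such that, almost surely, $u_t=u^\sharp(t,e)$ at every atom $(t,e)$ of $N$.*

*Proof.* The process $\int_0^t\int_{\mathcal E}\arctan(u_s)N(de,ds)$ has a continuous compensator. Subtracting it gives a square-integrable martingale $\int z\,dM$. Comparing jumps, we get $\arctan u_t=z_t(e)$ at every atom. Take $u^\sharp=\tan z$ where $|z|<\pi/2$, and $u^\sharp=0$ elsewhere. ∎

Hence the jump term of $x$ in (2.1) is the ordinary integral of the predictable function $f(t,x_{t-},u^\sharp(t,e),e)$.

**Lemma 2.2.** *Let $\gamma\ge2$.*

*(i) Let $B(t,x)\in\mathbb R$ and $\Sigma(t,x)\in K$ be predictable. Suppose they are Lipschitz in $x$, uniformly in $(t,\omega)$ and in the point of $\{1,2\}\sqcup\mathcal E$, and that $B(\cdot,0),\Sigma(\cdot,0)\in\mathcal M$. Then $dX=B(t,X)dt+\Sigma(t,X)dM$ has a unique solution for each $X_0\in\mathbb R$. If $\gamma=2$ or $\chi\Sigma(\cdot,0)=0$, then*
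$$\|X^*\|_{L^\gamma}\le C_\gamma\big\|\,|X_0|+\|B(\cdot,0)\|_T+\|\Sigma(\cdot,0)\|_T\big\|_{L^\gamma}.$$

*(ii) A BSDE with uniformly Lipschitz generator $G$ has a unique solution in $\mathcal S\times\mathcal M$ if its terminal value and $\int_0^T|G(t,0,0)|dt$ have all moments. Moreover, if $(y,z)\in\mathcal S\times\mathcal M$ satisfies $-dy=G_tdt-z\,dM$ with $|G_t|\le C(|y_t|+|z_t|)+G^0_t$ and $G^0\ge0$, then*
$$\big\|\,y^*+\|z\|_T\big\|_{L^\gamma}\le C_\gamma\Big\|\,|y_T|+\int_0^TG^0_t\,dt\Big\|_{L^\gamma}.$$

*Proof.* (i) Use Picard iteration, the Burkholder–Davis–Gundy (BDG) inequality and Gronwall's lemma. The jump term is bounded by Kunita's inequality [1], which for finite $\nu$ reads $\mathbb E\sup_t|\int_0^t\!\int H\,d\tilde N|^\gamma\le C\,\mathbb E\int_0^T\!\int|H|^\gamma d\nu\,dt$.

(ii) This is the usual argument of [13, 17]. If the generator does not depend on $(y,z)$, martingale representation gives the solution. The estimate then follows from the Doob and BDG inequalities and from $\mathbb E\langle L\rangle_T^{\gamma/2}\le C\,\mathbb E[L]_T^{\gamma/2}$, valid for square-integrable martingales $L$ (see [6] or [7, Lemma 3.1]). On an interval of length $\delta\le1$ we have $\int(|y|+|z|)dt\le\sqrt\delta\,(y^*+\|z\|_T)$, with the norms taken on that interval. For small $\delta$ this gives a contraction and absorbs the Lipschitz terms. Iterate over finitely many intervals. ∎

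## 3 The Global Maximum Principle

Assume (H1)–(H3). Fix an optimal control $\bar u$ and a control $v\in\mathcal U_{ad}$. Bars mark the processes associated with $\bar u$.

### 3.1 Spike variation

Define $K$-valued coefficients by listing their values at $1$, at $2$ and on $\mathcal E$:
$$
\begin{aligned}
\sigma(t,x,u)&=\big(\sigma_1(t,x,u),\ \sigma_2(t,x,u),\ f(t,x,\bar u^\sharp(t,\cdot),\cdot)\big),\\
\theta(t,x,u)&=\big(0,\ \sigma_3^{-1}(t)b_2(t,x,u),\ (\lambda(t,x,\cdot)-1)\mathbf 1_{\mathcal E_2}\big).
\end{aligned}
$$
Their parts on $\mathcal E$ do not depend on $u$. For $\xi\in\mathbb R$, put
$$
\hat b(\xi,u)=b(t,\bar x_t+\xi,u)-b(t,\bar x_t,\bar u_t),\qquad \delta b=\hat b(0,u),
$$
and define $\hat\sigma,\delta\sigma,\delta\theta$ in the same way. Let $w=1+|\bar x|+|\bar u|+|v|\in\mathcal M$. For $u\in\{\bar u_t,v_t\}$ we have
$$
|\hat b|+|\hat\sigma|\le C(w+|\xi|),\qquad \sup_{\mathcal E}|\hat\sigma|\le C|\xi|.\tag{3.1}
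$$

Given a Borel set $I_\epsilon\subset[0,T]$, define the admissible control
$$u^\epsilon=v\ \text{ on }(I_\epsilon\times\Omega)\setminus\mathcal D,\qquad u^\epsilon=\bar u\ \text{ elsewhere}.$$
By (H3), at every atom of $N$ the coefficient $f$ is the same for $u^\epsilon$ as for $\bar u$. So the state equation for $u^\epsilon$ is equivalent to the following equation for $\xi_t=x^\epsilon_t-\bar x_t$:
$$
d\xi_t=\hat b(\xi_t,u^\epsilon_t)dt+\hat\sigma(\xi_t,u^\epsilon_t)dM,\qquad \xi_0=0.\tag{3.2}
$$
The null set $\mathcal D$ plays no further role.

**Lemma 3.1.** *Let $a\in\mathcal M$ with $a\ge w$, and let $\vartheta\in L^1(0,T)$. The sets $I_\epsilon$, $0<\epsilon<1$, can be chosen so that*
$$
\int_{I_\epsilon}a_t^2\,dt=O(\epsilon),\qquad \int_{I_\epsilon}\vartheta\,dt=\epsilon\int_0^T\vartheta\,dt+o(\epsilon).\tag{3.3}
$$
*For this choice, $x^\epsilon\in\mathcal S$ and $\xi^*=O(\sqrt\epsilon)$.*

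*Proof.* Let $I_{\epsilon,n}=\bigcup_{j=0}^{n-1}(jT/n,(j+\epsilon)T/n]$. For $\eta\in L^1(0,T)$ we have $\int_{I_{\epsilon,n}}\eta\to\epsilon\int_0^T\eta$ as $n\to\infty$. This is clear for continuous $\eta$ and follows by density in general.

Apply this to $\vartheta$ and to each path of $a^2$. By dominated convergence we can choose $n=n(\epsilon)$ with
$$
\Big\|\int_{I_{\epsilon,n}}a^2dt-\epsilon\int_0^Ta^2dt\Big\|_{L^{1/\epsilon}}+\Big|\int_{I_{\epsilon,n}}\vartheta\,dt-\epsilon\int_0^T\vartheta\,dt\Big|\le\epsilon^2 .
$$
This gives (3.3). Since $\chi\delta\sigma=0$, Lemma 2.2(i) applies to (3.2) for every $\gamma$. It gives $\|\xi^*\|_{L^\gamma}\le C_\gamma\big\|\,\|w\mathbf 1_{I_\epsilon}\|_T\big\|_{L^\gamma}=O(\sqrt\epsilon)$. ∎

We next remove the density from the cost. For $\mathbf y=(y,r)^\top\in\mathbb R^2$ and $\mathbf z=(z,s)^\top\in K^2$, set
$$
F(t,x,\mathbf y,\mathbf z,u)=\begin{pmatrix}g(t,x,y,z,u)\\ l(t,x,y,z,u)+\langle\theta(t,x,u),s\rangle\end{pmatrix},\qquad \varphi=\begin{pmatrix}\phi\\ \Phi\end{pmatrix}.
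$$
For an admissible control with state $x\in\mathcal S$, consider
$$
-d\mathbf y=F(t,x,\mathbf y,\mathbf z,u)dt-\mathbf z\,dM,\qquad \mathbf y_T=\varphi(x_T).\tag{3.4}
$$
Lemma 2.2(ii), applied to one component after the other, solves (3.4) in $\mathcal S\times\mathcal M$. Since $d\rho=\rho\theta\,dM$, we have $\rho\in\mathcal S$. By (2.3), $\rho_tr_t+\int_0^t\rho\,l\,ds$ is a local martingale, and its supremum is integrable. Hence
$$
J(u)=\Gamma(y_0)+r_0.\tag{3.5}
$$

### 3.2 A quadratic approximate solution

From now on, the coefficients $b,\sigma,\theta,g,l,F$ and their derivatives are evaluated along the optimal trajectory when their arguments are omitted. The variable $t$ is often suppressed.

We look for $\mathbb R^2\times K^2$-valued processes $(\mathbf p,\mathbf q)$ and $(\mathbf P,\mathbf Q)$ satisfying
$$
\begin{aligned}
-d\mathbf p&=G_1dt-\mathbf q\,dM,&\mathbf p_T&=\varphi_x(\bar x_T),\\
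-d\mathbf P&=G_2dt-\mathbf Q\,dM,&\mathbf P_T&=\varphi_{xx}(\bar x_T),
\end{aligned}\tag{3.6}
$$
with generators $G_1,G_2$ to be chosen. By (2.3),
$$d(\tfrac12\xi_t^2)=(\xi_t\hat b+\tfrac12|\hat\sigma|^2)dt+\hat c\,dM,\qquad\text{where } \hat c(\xi,u)=\xi\hat\sigma+\tfrac12\chi\hat\sigma^2 .$$
Define the following random functions of $(\xi,u)$:
$$
\begin{aligned}
\mathsf Y(\xi)&=\bar{\mathbf y}+\mathbf p\xi+\tfrac12\mathbf P\xi^2,\\
\mathsf Z(\xi,u)&=\bar{\mathbf z}+\mathbf q\xi+\tfrac12\mathbf Q\xi^2+(\mathbf p+\chi\mathbf q)\hat\sigma+(\mathbf P+\chi\mathbf Q)\hat c,\\
\mathsf G(\xi,u)&=F(t,\bar x+\xi,\mathsf Y,\mathsf Z,u)+\mathbf p\hat b+\langle\mathbf q,\hat\sigma\rangle+\mathbf P\big(\xi\hat b+\tfrac12|\hat\sigma|^2\big)+\langle\mathbf Q,\hat c\rangle .
\end{aligned}
$$
Put $\check{\mathbf y}_t=\mathsf Y(\xi_t)$ and $\check{\mathbf z}_t=\mathsf Z(\xi_t,u^\epsilon_t)$. Applying (2.3) to $\mathbf p\xi$ and to $\mathbf P\cdot\frac12\xi^2$ gives the exact identity
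$$
-d\check{\mathbf y}=\big[F(t,x^\epsilon,\check{\mathbf y},\check{\mathbf z},u^\epsilon)-R\big]dt-\check{\mathbf z}\,dM,\qquad
R_t=\mathsf G(\xi_t,u^\epsilon_t)-\big(F+G_1\xi_t+\tfrac12G_2\xi_t^2\big).\tag{3.7}
$$
Since $F=\mathsf G(0,\bar u)$, we choose
$$
G_1=\partial_\xi\mathsf G(0,\bar u),\qquad G_2=\partial^2_\xi\mathsf G(0,\bar u).
$$
Then $R$ is a Taylor remainder off $I_\epsilon$.

Let us compute these derivatives. Differentiation in $K$ is justified by (H1) and dominated convergence. Put $c=\partial_\xi^2\hat c(0,\bar u)=2\sigma_x+\chi\sigma_x^2$. The first two derivatives of $\mathsf Z(\cdot,\bar u)$ at $0$ are
$$
\mathbf k=\mathbf q+(\mathbf p+\chi\mathbf q)\sigma_x,\qquad
\mathbf K=\mathbf Q+(\mathbf p+\chi\mathbf q)\sigma_{xx}+(\mathbf P+\chi\mathbf Q)c .
$$
Write
$$\bar{\mathbf y}=(\bar y,r)^\top,\quad \bar{\mathbf z}=(\bar z,s)^\top,\quad \mathbf p=(p,\alpha)^\top,\quad \mathbf q=(q,\beta)^\top,\quad \mathbf k=(k,\kappa)^\top,\quad \psi=(1,p,k).$$
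The chain rule gives
$$
\begin{aligned}
G_1&=F_x+F_{\mathbf y}\mathbf p+F_{\mathbf z}\mathbf k+b_x\mathbf p+\langle\sigma_x,\mathbf q\rangle,\\
G_2&=\mathbf B+F_{\mathbf y}\mathbf P+F_{\mathbf z}\mathbf K+b_{xx}\mathbf p+\langle\sigma_{xx},\mathbf q\rangle+(2b_x+|\sigma_x|^2)\mathbf P+\langle c,\mathbf Q\rangle,
\end{aligned}\tag{3.8}
$$
where
$$\mathbf B=\big(D^2g[\psi,\psi],\ \ D^2l[\psi,\psi]+\langle\theta_{xx},s\rangle+2\langle\theta_x,\kappa\rangle\big)^\top .$$

**Lemma 3.2.** *Equations (3.6) with generators (3.8) have unique solutions in $\mathcal S\times\mathcal M$. Put*
$$a=(1+|\mathbf p|+|\mathbf P|)\,w+|\bar{\mathbf y}|+|\bar{\mathbf z}|+|\mathbf q|+|\mathbf Q|\in\mathcal M .$$
*Then for $j=0,1,2$, $\xi\in\mathbb R$ and $u\in\{\bar u_t,v_t\}$,*
$$
|\partial_\xi^j\mathsf Y|+|\partial_\xi^j\mathsf Z|\le Ca(1+\xi^2),\qquad |\partial^j_\xi\mathsf G|\le Ca^2(1+\xi^4).\tag{3.9}
$$

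*Proof.* Solve successively for $p$, for $\alpha$, and for the first and second components of $\mathbf P$. Each equation is linear in its own unknowns, with bounded coefficients. Its free term is bounded by a sum of products of two processes already known to lie in $\mathcal M$. So Lemma 2.2(ii) applies.

The first two derivatives of $\hat b$ and $\hat\sigma$ are bounded pointwise. Together with (3.1), this gives
$$|\partial_\xi^j\hat c|\le Cw(1+\xi^2),\qquad \sup_{\mathcal E}|\partial_\xi^j\hat c|\le C(1+\xi^2).$$
In the resulting bound for $\partial^j_\xi\mathsf Z$, the factor $w$ multiplies only $\mathbf p$ and $\mathbf P$. This proves the first inequality in (3.9). By (H1), (H2) and the chain rule, every term of $\partial_\xi^j\mathsf G$ is bounded by a product of two factors, each at most $Ca(1+\xi^2)$. This proves the second. ∎

Since $\chi\delta\sigma=0$, the effect on $\mathsf G$ of changing the control at $\xi=0$ is
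$$
\begin{aligned}
\Delta(t,u)&:=\mathsf G(0,u)-\mathsf G(0,\bar u)\\
&=F(t,\bar x,\bar{\mathbf y},\bar{\mathbf z}+\mathbf p\,\delta\sigma,u)-F+\mathbf p\,\delta b+\langle\mathbf q,\delta\sigma\rangle+\tfrac12\mathbf P|\delta\sigma|^2 .
\end{aligned}\tag{3.10}
$$
By (3.9), $|\Delta(t,v_t)|\le Ca_t^2$.

### 3.3 Expansion of the cost functional

Let $h$ solve
$$
dh=(hg_y+\bar\rho\,l_y)dt+(hg_z+\bar\rho\,l_z)dM,\qquad h_0=\Gamma_y(\bar y_0).\tag{3.11}
$$
Introduce the row vectors $\Lambda=(h,\bar\rho)$ and $\Lambda'=(hg_z+\bar\rho\,l_z,\ \bar\rho\,\theta)$. Lemma 2.2(i) gives $\Lambda^*\in L^2$. We have $d\Lambda=\Lambda F_{\mathbf y}dt+\Lambda'dM$, and $\Lambda F_{\mathbf z}\zeta=\langle\Lambda',\zeta\rangle$ for $\zeta\in K^2$. Hence (2.3) yields the duality rule
$$
\begin{gathered}
-d\eta=(F_{\mathbf y}\eta+F_{\mathbf z}\zeta+\mathbf f)dt-\zeta\,dM\\
\Longrightarrow\quad -d(\Lambda\eta)=\Lambda\mathbf f\,dt-\big[\Lambda\zeta+\Lambda'(\eta+\chi\zeta)\big]dM .
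\end{gathered}\tag{3.12}
$$

Now choose $I_\epsilon$ by Lemma 3.1, with $a$ from Lemma 3.2 and $\vartheta(t)=\mathbb E[\Lambda_t\Delta(t,v_t)]$. Neither $a$ nor $\vartheta$ depends on $\epsilon$.

**Lemma 3.3.** *We have*
$$
\int_0^T\big|R_t-\mathbf 1_{I_\epsilon}(t)\Delta(t,v_t)\big|dt=o(\epsilon),\qquad \varphi(x^\epsilon_T)-\check{\mathbf y}_T=o(\epsilon).
$$
*In particular, $\int_0^T|R_t|dt=O(\epsilon)$.*

*Proof.* By Taylor's theorem and (3.9),
$$\mathsf G(\xi,\bar u)-F-G_1\xi-\tfrac12G_2\xi^2=\xi^2\tau_t(\xi),$$
where $|\tau_t(\xi)|\le Ca_t^2(1+\xi^4)$ and $\tau_t(\xi)\to\tau_t(0)=0$ as $\xi\to0$. Applying the mean value inequality to $\mathsf G(\cdot,v)-\mathsf G(\cdot,\bar u)$, we get
$$
\int_0^T|R-\mathbf 1_{I_\epsilon}\Delta|\,dt\le(\xi^*)^2\int_0^T|\tau_t(\xi_t)|dt+C\xi^*\big(1+(\xi^*)^4\big)\int_{I_\epsilon}a^2dt .
$$
The last term is $O(\epsilon^{3/2})$ by Lemma 3.1.

The integral $\int_0^T|\tau_t(\xi_t)|dt$ is $O(1)$. By dominated convergence in $t$, it tends to zero almost surely along every sequence on which $\xi^*\to0$ almost surely. It therefore tends to zero in probability, and so it is $o(1)$. Thus the first term is $o(\epsilon)$.

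The terminal estimate follows in the same way from Taylor's theorem for $\varphi$. The last assertion follows from $|\Delta|\le Ca^2$ and (3.3). ∎

**Lemma 3.4.** *We have*
$$
J(u^\epsilon)-J(\bar u)=\epsilon\,\mathbb E\int_0^T\Lambda_t\Delta(t,v_t)\,dt+o(\epsilon).\tag{3.13}
$$

*Proof.* Let $(\eta,\zeta)=(\mathbf y^\epsilon-\check{\mathbf y},\ \mathbf z^\epsilon-\check{\mathbf z})\in\mathcal S\times\mathcal M$. By (3.4) and (3.7),
$$
-d\eta=\big[F(t,x^\epsilon,\check{\mathbf y}+\eta,\check{\mathbf z}+\zeta,u^\epsilon)-F(t,x^\epsilon,\check{\mathbf y},\check{\mathbf z},u^\epsilon)+R\big]dt-\zeta\,dM,\tag{3.14}
$$
and $\eta_T=o(\epsilon)$ by Lemma 3.3.

*Size of the error.* The first component of the bracket is bounded by $C(|\eta^1|+|\zeta^1|)+|R|$. Lemmas 2.2(ii) and 3.3 give $(\eta^1)^*+\|\zeta^1\|_T=O(\epsilon)$. The second component is bounded by
$$
C|\zeta^2|+|R|+C\big(a(1+\xi_t^2)+|\eta^1|+|\zeta^1|\big)\big(|\eta^1|+|\zeta^1|\big).
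$$
By the Cauchy–Schwarz inequality, the time integral of the last term is $O(\epsilon)$. Another use of Lemma 2.2(ii) gives
$$
\eta^*+\|\zeta\|_T=O(\epsilon).\tag{3.15}
$$

*Linearization.* Put $d=a(\mathbf 1_{I_\epsilon}+|\xi_t|+|\xi_t|^3)$, so that $\|d\|_T=O(\sqrt\epsilon)$. By (3.9),
$$|x^\epsilon-\bar x|+|\check{\mathbf y}-\bar{\mathbf y}|+|\check{\mathbf z}-\bar{\mathbf z}|\le Cd .$$
The nonzero entries of $(F_{\mathbf y},F_{\mathbf z})$ are $g_y,g_z,l_y,l_z,\theta$. They are Lipschitz in $(x,\mathbf y,\mathbf z)$, uniformly in $u$. At $(\bar x,\bar{\mathbf y},\bar{\mathbf z})$, replacing $\bar u$ by $u^\epsilon$ changes them by at most $Ca\mathbf 1_{I_\epsilon}$. So the bracket in (3.14) equals $F_{\mathbf y}\eta+F_{\mathbf z}\zeta+R+R'$, where
$$
|R'|\le C(d+|\eta|+|\zeta|)(|\eta|+|\zeta|),\qquad\text{and hence}\qquad\int_0^T|R'|dt=O(\epsilon^{3/2}).
$$

*Duality.* By (3.12), $\Lambda_t\eta_t+\int_0^t\Lambda(R+R')ds$ is a local martingale. Its supremum is integrable because $\Lambda^*\in L^2$. Using Lemma 3.3, we obtain
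$$
\Lambda_0\eta_0=\mathbb E\Big[\Lambda_T\eta_T+\int_0^T\Lambda(R+R')dt\Big]=\int_{I_\epsilon}\vartheta\,dt+o(\epsilon).
$$
Since $\xi_0=0$, we have $\eta_0=\mathbf y_0^\epsilon-\bar{\mathbf y}_0$. Thus (3.5) and (3.15) give $J(u^\epsilon)-J(\bar u)=\Lambda_0\eta_0+o(\epsilon)$. Now apply (3.3). ∎

### 3.4 Adjoint equations and the maximum principle

It remains to write $\Lambda\Delta$ in the variables of [18]. This requires no further estimates.

In our notation, the adjoint system of [18] consists of (3.11) and
$$
\begin{aligned}
-dp&=\big[g_x+g_yp+\langle g_z,k\rangle+b_xp+\langle\sigma_x,q\rangle\big]dt-q\,dM,\\
-dr&=\big[l+\langle\theta,s\rangle\big]dt-s\,dM,\\
-d\alpha&=\big[l_x+l_yp+\langle l_z,k\rangle+\langle\theta_x,s\rangle+\langle\theta,\kappa\rangle+b_x\alpha+\langle\sigma_x,\beta\rangle\big]dt-\beta\,dM,\\
-dm&=\big[hg_x+\bar\rho\,l_x+\bar\rho\langle\theta_x,s\rangle+b_xm+\langle\sigma_x,n\rangle\big]dt-n\,dM,\\
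-dP&=\big[(hD^2g+\bar\rho D^2l)[\psi,\psi]+\bar\rho\langle\theta_{xx},s\rangle+2\bar\rho\langle\theta_x,\kappa\rangle+b_{xx}m\\
&\qquad+\langle\sigma_{xx},n\rangle+(2b_x+|\sigma_x|^2)P+\langle c,Q\rangle\big]dt-Q\,dM.
\end{aligned}\tag{3.16}
$$
The terminal values, with all functions evaluated at $\bar x_T$, are
$$
p_T=\phi_x,\quad r_T=\Phi,\quad \alpha_T=\Phi_x,\quad m_T=h_T\phi_x+\bar\rho_T\Phi_x,\quad P_T=h_T\phi_{xx}+\bar\rho_T\Phi_{xx}.
$$
The increment of the Hamiltonian of [18] from $\bar u_t$ to $u$ is
$$
\begin{aligned}
\delta\mathcal H(t,u)={}&m\,\delta b+\big\langle n-p(hg_z+\bar\rho\,l_z),\delta\sigma\big\rangle+\tfrac12P|\delta\sigma|^2+\bar\rho\,\langle s+\alpha\,\delta\sigma,\delta\theta\rangle\\
&+h\big[g(t,\bar x,\bar y,\bar z+p\,\delta\sigma,u)-g\big]+\bar\rho\big[l(t,\bar x,\bar y,\bar z+p\,\delta\sigma,u)-l\big].
\end{aligned}\tag{3.17}
$$

**Lemma 3.5.** *System (3.16) has exactly one solution for which $p^*,r^*,\alpha^*,m^*,P^*$ lie in $L^\gamma$ for some $\gamma>1$. It consists of the processes $(p,q),(r,s),(\alpha,\beta)$ of Section 3.2 and*
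$$
m=\Lambda\mathbf p,\quad n=\Lambda\mathbf q+\Lambda'(\mathbf p+\chi\mathbf q),\qquad
P=\Lambda\mathbf P,\quad Q=\Lambda\mathbf Q+\Lambda'(\mathbf P+\chi\mathbf Q).\tag{3.18}
$$
*Moreover, $\delta\mathcal H=\Lambda\Delta$.*

*Proof.* The first three equations are components of (3.4) and (3.6). Define $m,n,P,Q$ by (3.18). Then $m^*,P^*\in L^\gamma$ for all $\gamma<2$. For bounded $\varsigma\in K$,
$$
\langle\varsigma,n\rangle=\Lambda\Big(\langle\varsigma,\mathbf q\rangle+F_{\mathbf z}\big[(\mathbf p+\chi\mathbf q)\varsigma\big]\Big),
$$
and the same identity holds for $(Q,\mathbf P,\mathbf Q)$. Apply (3.12) to $\mathbf p$ and to $\mathbf P$, and use these identities with $\varsigma=\sigma_x,\sigma_{xx},c$. By (3.8), the generators of $m$ and $P$ are
$$
\Lambda F_x+b_xm+\langle\sigma_x,n\rangle\qquad\text{and}\qquad
\Lambda\mathbf B+b_{xx}m+\langle\sigma_{xx},n\rangle+(2b_x+|\sigma_x|^2)P+\langle c,Q\rangle .
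$$
These are the last two generators in (3.16), and the terminal values agree.

For uniqueness, take the equations in order. The difference of two solutions satisfies
$$-d\eta=(c_0\eta+\langle c_1,\zeta\rangle)dt-\zeta\,dM,\qquad \eta_T=0,$$
with $c_0,c_1$ bounded pointwise. Let $dL=L(c_0dt+c_1dM)$ on $[t,T]$ with $L_t=1$. Then $L^*$ has all moments, so $L\eta$ is a local martingale with integrable supremum. Hence $\eta_t=0$ for all $t$, and then $\zeta=0$.

Finally, multiply (3.10) by $\Lambda$. The $g$, $l$, $\delta b$ and $\mathbf P$ terms give the corresponding terms of (3.17). Since $\chi\delta\sigma=0$, the remaining terms are
$$
\bar\rho\big[\langle\theta+\delta\theta,s+\alpha\,\delta\sigma\rangle-\langle\theta,s\rangle\big]+\big\langle n-p(hg_z+\bar\rho\,l_z)-\alpha\bar\rho\,\theta,\ \delta\sigma\big\rangle .
$$
The two occurrences of $\alpha\bar\rho\langle\theta,\delta\sigma\rangle$ cancel, which leaves the rest of (3.17). ∎

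We can now prove the theorem of Zheng and Shi.

**Theorem 3.1.** *Assume (H1)–(H3), and let $\bar u$ be an optimal control for (2.1)–(2.2), with state $\bar x\in\mathcal S$. Let $\delta\mathcal H$ be given by (3.17), with the adjoint processes solving (3.11) and (3.16). Then for every $v\in\mathcal U_{ad}$, and in particular for every constant $v\in U$,*
$$
\mathbb E\big[\delta\mathcal H(t,v_t)\,\big|\,\mathcal F^Y_t\big]\ge0\qquad\text{for a.e. }t\in[0,T],\ \mathbb P\text{-a.s.}\tag{3.19}
$$

*Proof.* Optimality and Lemmas 3.4 and 3.5 give $\mathbb E\int_0^T\delta\mathcal H(t,v_t)dt\ge0$ for every $v\in\mathcal U_{ad}$.

Fix $v$. The process $\delta\mathcal H(t,v_t)$ is $dt\otimes d\mathbb P$-integrable. The optional projections of its positive and negative parts provide an $\mathbb F^Y$-progressive process $\pi$ with $\pi_t=\mathbb E[\delta\mathcal H(t,v_t)|\mathcal F_t^Y]$ for a.e. $t$.

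Apply the integral inequality to the admissible control that equals $v$ on $\{\pi<0\}$ and $\bar u$ elsewhere. This gives $\mathbb E\int_0^T\pi_t\mathbf 1_{\{\pi_t<0\}}dt\ge0$. Hence $\pi\ge0$ a.e. ∎

**Remark 3.1.** Two points matter when comparing (3.16) with the printed equations of [18].

(1) By Lemma 2.1, the operation $\mathbb E_i[\,\cdot\,|\mathcal P\otimes\mathcal B(\mathcal E_i)]$ used there replaces $\bar u_t$ by $\bar u^\sharp(t,e)$. This is built into our $\sigma$. The same replacement is understood in their $k_2^i$, which represents a predictable jump integrand. Our $k$ collects their $k_1^i$ and $k_2^i$.

(2) In their equation for $\alpha$, the term containing $f_{1x}$ lacks the factor $\tilde\beta^1$. We have corrected this misprint.

**Remark 3.2.** We took $b$ exactly as in [18]. If the progressive jump integral is first compensated under $\bar{\mathbb P}$, the term $\int f_2(\lambda-1)d\nu_2$ in $b$ is evaluated at $u^\sharp$ rather than at $u_t$. The proof never uses that $b$ is deterministic, so it also covers this model. One freezes the control in that term at $\bar u^\sharp$, as we did in $\sigma$.

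## 4 Two Examples

The following examples show that assumptions (A1)–(A3) of [18] alone do not imply (3.19). In both, $U=\{0,1\}$ and $\sigma_3=1$. Coefficients of the state and the cost that are not mentioned are zero, and $\lambda=\frac12$ unless stated otherwise.

**Example 4.1 (hidden controlled jumps).** Let $T=1$ and $\nu_2=0$. Let $N_1$ be a standard Poisson process, and let $\mathbb F^Y$ be generated by $W^2$. Take $x_0=0$, $f_1=u$, $l=-u/2$ and $\Phi(x)=x^2$. Then (H1) and (H2) hold, but (H3) does not.

Admissible controls are independent of $N_1$, so $\mathbb Ex_1^2=\mathbb E\int_0^1u_tdt$ and $J(u)=\frac12\mathbb E\int_0^1u_tdt$. Thus $\bar u=0$ is optimal. However, $\delta\mathcal H(t,1)=-\frac12$.

**Example 4.2 (unbounded $b_x$).** Let $T=3$ and $\nu_1=0$. Let $N_2$ be a standard Poisson process under $\mathbb P$. Let $\mathbb F^Y$ be generated by $W^2$ and $N_2$, so that every jump is observed. Take $x_0=2\pi$ and $\Phi(x)=(1-\cos x)^2$, and set

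- $\sigma_1=u$ and $l=-c_0u$ on $[0,1]$;
- $b_1=x/2$ and $f_2=x$ on $(1,3]$;
- $\lambda=\frac12-\frac14\sin x$ on $(2,3]$.

Here $c_0=\frac14e^{-3/2}\,\mathbb E[G^2\mathbf 1_{\{0<G\le1\}}]$, with $G$ standard normal. Assumptions (A1)–(A3) of [18] hold, (H3) holds, and all states lie in $\mathcal S$. But $b=x+\frac14x\sin x$ on $(2,3]$.

Under $\bar{\mathbb P}$, the state doubles at each jump after time $1$. Between jumps it is constant on $(1,2]$ and satisfies $\dot x=\frac14x\sin x$ on $(2,3]$.

Suppose that $d:=x_1-2\pi\in(0,1]$. Let $j\ge0$ be the least integer with $2^j\ge\log(2/d)$. Then $2^j\le2\log(2/d)$, and hence $2^jd<\pi$. Given $\mathcal F_1$, the $\bar{\mathbb P}$-probability of exactly $j$ jumps in $(1,2]$ and none in $(2,3]$ is at least
$$
\frac{e^{-3/2}}{2^jj!}\ge e^{-3/2}e^{-2^j}\ge\tfrac14e^{-3/2}d^2 .
$$
On this event, $\eta_t=x_t-2^{j+1}\pi$ stays in $(0,\pi)$ for $t\in[2,3]$ and satisfies $\dot\eta\ge2^j\sin\eta$. Therefore $\tan(\eta_3/2)\ge e^{2^j}d/2\ge1$, and so $\Phi(x_3)\ge1$.

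Given $\mathcal F^Y_1$, the variable $x_1-2\pi$ is centered normal with variance $A=\int_0^1u_tdt\le1$. It follows that $\bar{\mathbb E}\,\Phi(x_3)\ge c_0\bar{\mathbb E}A$. This means $J(u)\ge0$ for every admissible $u$.

For $\bar u=0$ the state stays in $2\pi\mathbb Z$, where $\Phi=\Phi_x=\Phi_{xx}=0$. So $\bar u$ is optimal, and zero solves all the adjoint equations. Yet $\delta\mathcal H(t,1)=-c_0\bar\rho_t<0$ on $[0,1]$.

## 5 Concluding Remarks

Under (H1)–(H3), the maximum principle of [18] follows from the Lipschitz theory of decoupled equations, Itô's product rule and Taylor's theorem in one variable. The proof also explains the adjoint system. The pairs $(p,\alpha)$ and $\mathbf P$ are the coefficients of a quadratic approximate solution of the BSDE for $(y,r)$. The processes $m$ and $P$ are their combinations with the weights $(h,\bar\rho)$.

Like Theorem 3.1 of [18], our result does not cover an observation drift that depends on the backward components. Nor does it cover hidden jumps of controlled size. For those, Example 4.1 shows that the Hamiltonian itself must change, and the fully observed result of [10] suggests that a nonlocal term is needed.

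## References

[1] D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009.

[2] M. Hu, Stochastic global maximum principle for optimization with recursive utilities, *Probab. Uncertain. Quant. Risk* 2 (2017); arXiv:1507.03567.

[3] M. Hu, S. Ji and X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, *SIAM J. Control Optim.* 56 (2018); arXiv:1803.02109.

[4] Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition, arXiv:2609.21451.

[5] S. Ji and R. Xu, A modified method of successive approximations for stochastic recursive optimal control problems, arXiv:2102.01484.

[6] E. Lenglart, D. Lépingle and M. Pratelli, Présentation unifiée de certaines inégalités de la théorie des martingales, *Séminaire de Probabilités XIV*, Springer, 1980.

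[7] J. Li and Q. Wei, $L^p$ estimates for fully coupled FBSDEs with jumps, *Stochastic Process. Appl.* 124 (2014).

[8] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, 1995.

[9] J. Lin and J. Shi, Global maximum principle for partially observed risk-sensitive progressive optimal control of FBSDE with Poisson jumps, arXiv:2504.04649.

[10] X. Ma, Q. Meng and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps — a random field approach, arXiv:2612.33013.

[11] L. Mou and J. Yong, A variational formula for stochastic controls and some applications, *Pure Appl. Math. Q.* 3 (2007).

[12] T. Nie, J. Shi and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in general case, arXiv:1603.02595.

[13] E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, *Systems Control Lett.* 14 (1990), 55–61.

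[14] S. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.* 28 (1990), 966–979.

[15] Y. Song, S. Tang and Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, *SIAM J. Control Optim.* 58 (2020); arXiv:1904.00636.

[16] S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, *SIAM J. Control Optim.* 36 (1998), 1596–1617.

[17] S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, *SIAM J. Control Optim.* 32 (1994), 1447–1475.

[18] Y. Zheng and J. Shi, The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps, arXiv:2108.10483.
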